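\documentclass[conference,a4paper]{IEEEtran}

\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Tm}{\mathbf{T}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\Pc}{\mathcal{P}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\sloppy

\title{Finite-Field $2\times2\times2$ Interference Network:\\ A Short Proof of the Hong--Caire Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hong and Caire proved that a noiseless $2\times2\times2$ interference channel over $\FF_{p^m}$, with non-zero coefficients and full-rank hops, supports the sum-rate $(2m-1)\log p$ when the cross-ratio of each hop has degree $m$ over $\FF_p$. We derive this theorem from two identities for a single relay map, working directly in the field. The same calculation gives two further results. For independent uniform non-zero coefficients, the normalized sum-rate tends to $2$ in probability as $p^m\to\infty$, even if $m$ is fixed. For the MIMO channel over $\FF_p$ with invertible $m\times m$ links and full-rank hops, the sum-rate $(2m-1)\log p$ needs no symbol extension when both cross-ratio matrices have minimal polynomials of degree $m$.
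\end{abstract}

\section{Introduction}

The $2\times2\times2$ interference channel (IC) is a basic model of several flows sharing several hops. Gou {\em et al.} \cite{Gou} showed by {\em aligned interference neutralization} that its Gaussian version has two degrees of freedom for almost all channel gains. Their scheme sends $m$ and $m-1$ streams along the powers of a cross-ratio of the gains. Shomorony and Avestimehr \cite{Shomorony} treated $K$ flows by {\em aligned network diagonalization}. There, all relays apply one map, which replaces monomials in the first-hop gains by monomials in the entries of the inverse second-hop matrix. For real MIMO channels, Issa, Fong, and Avestimehr \cite{Issa} reduced the end-to-end interference to rank one, using existence theorems for invertible solutions of Sylvester equations.

This paper concerns the finite-field model of Hong and Caire \cite{HC}, who obtained the sum-rate $(2m-1)\log p$ over $\FF_{p^m}$ under a degree condition on each hop. Their proof first turns the channel into a MIMO channel over $\FF_p$ by means of companion matrices. It then solves alignment equations for two source precoders, shows that the relays can decode certain sums of message symbols, and solves a second alignment problem for the inverse of the second hop. The journal version \cite{HCJ} also applies aligned network diagonalization to the transformed channel, and we know of no other proof. Krishnamurthy and Jafar \cite{KJ} used the MIMO viewpoint independently for one-hop networks. The normalization of a hop to its cross-ratio appears in \cite{KJ,HCJ}.

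\textbf{Our Contribution:} We prove the theorem of \cite{HC} at full strength without the MIMO transform, the two alignment problems, or decoding at the relays. The whole proof consists of Lemma~\ref{lem} and the substitution in Section~\ref{sec:scheme}. Signalling along powers is due to \cite{Gou}, and a common relay map that replaces monomials is due to \cite{Shomorony}. The resulting code is that of \cite{HC} up to scaling; what we simplify is the argument. We scale the relay signals so that source~1 cancels at destination~2 for {\em every} additive relay map $T$. Only one requirement then remains, namely $T(\gamma b)=\gamma'T(b)$ for the messages $b$ of source~2, where $\gamma,\gamma'$ are the cross-ratios. We simply define $T$ by this requirement.

The calculation needs neither a linear relay map nor commuting coefficients. Dropping linearity raises the large-$p$ normalized sum-rate for uniformly random non-zero coefficients from $(2m-1)/m$ in \cite{HC} to the optimal value $2$ (Corollary~\ref{cor}). Dropping commutativity removes the symbol extension from the MIMO result of \cite{HC}, and weakens its assumption of distinct eigenvalues to one on minimal polynomials (Theorem~\ref{thm:mimo}). The proof of the main theorem uses neither extension.

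\section{Relay Map over the Ground Field}

Let $p$ be a prime and $m\geq1$. We regard $\FF_{p^m}$ as an $m$-dimensional vector space over $\FF_p$ and write $\FF_{p^m}^{\star}=\FF_{p^m}\setminus\{0\}$. Logarithms are to base $2$.

\begin{definition}
The {\em degree} of $\beta\in\FF_{p^m}$ is the degree of its minimal polynomial over $\FF_p$. Thus $\beta$ has degree $m$ exactly when $1,\beta,\ldots,\beta^{m-1}$ is a basis of $\FF_{p^m}$. \hfill$\lozenge$
\end{definition}

\begin{lemma}\label{lem}
Let $\gamma,\gamma'\in\FF_{p^m}$ have degree $m$. There are a bijection $T$ of $\FF_{p^m}$ and a set $B\subset\FF_{p^m}$ of size $p^{m-1}$ such that
\begin{equation}\label{eq:T}
\begin{aligned}
T(a+\gamma b)&=T(a)+\gamma'T(b),\\
T(a+b)&=T(a)+T(b)
\end{aligned}
\end{equation}
for all $a\in\FF_{p^m}$ and $b\in B$.
\end{lemma}
\begin{IEEEproof}
Let $T$ be the $\FF_p$-linear map with $T(\gamma^i)=(\gamma')^i$ for $0\leq i<m$. It takes a basis to a basis, so it is a bijection. Let $B$ be the $\FF_p$-span of the $\gamma^i$ with $0\leq i<m-1$. The equality $T(\gamma b)=\gamma'T(b)$ holds for each such $b=\gamma^i$, and hence on all of $B$. Additivity of $T$ now gives (\ref{eq:T}).
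\end{IEEEproof}

\section{Two-Hop Scalar IC over $\FF_{p^m}$}

The sources transmit $X_1,X_2$. The relays receive $Y_1,Y_2$ and transmit $X_3,X_4$. Destinations 1 and 2 receive $Y_3$ and $Y_4$, and destination $k$ wants the message of source $k$. All symbols lie in $\FF_{p^m}$, and
\begin{equation}\label{eq:model}
\begin{aligned}
Y_1&=q_{11}X_1+q_{12}X_2, &\quad Y_3&=q_{33}X_3+q_{34}X_4,\\
Y_2&=q_{21}X_1+q_{22}X_2, &\quad Y_4&=q_{43}X_3+q_{44}X_4.
\end{aligned}
\end{equation}
As in \cite{HC}, every node knows the constants $q_{\ell k}\in\FF_{p^m}^{\star}$, and the $2\times2$ matrix of each hop has full rank.

\begin{definition}
The {\em cross-ratios} of the two hops are
\begin{equation*}
\gamma=\frac{q_{12}q_{21}}{q_{11}q_{22}},\qquad
\gamma'=\frac{q_{34}q_{43}}{q_{33}q_{44}}.
\end{equation*}
The full-rank assumption says that $\gamma\neq1$ and $\gamma'\neq1$. \hfill$\lozenge$
\end{definition}

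In \cite{HC}, $\gamma'$ is written as $s_{12}s_{21}/(s_{11}s_{22})$, where $[s_{ij}]$ is the inverse of the second-hop matrix. This is the same element, since $(s_{11},s_{12},s_{21},s_{22})$ is proportional to $(q_{44},-q_{34},-q_{43},q_{33})$. The following is therefore exactly \cite[Theorem~1]{HC}.

\begin{theorem}[Hong and Caire]\label{thm}
If $\gamma$ and $\gamma'$ both have degree $m$, then the channel (\ref{eq:model}) supports the sum-rate $(2m-1)\log p$.
\end{theorem}
\begin{IEEEproof}
The scheme is given in Section~\ref{sec:scheme}.
\end{IEEEproof}

Each source has an alphabet of size $p^m$, so no sum-rate exceeds $2m\log p$. For most channels over a large field, the same scheme comes close to this bound with a suitable relay map.

\begin{corollary}\label{cor}
Let the eight coefficients be independent and uniform on $\FF_{p^m}^{\star}$, and put $L=m\log p$. With probability tending to $1$ as $L\to\infty$, both hops have full rank and the sum-rate $2L-10\sqrt{L}$ is achievable. In particular, the sum-capacity divided by $L$ tends to $2$ in probability when $m\to\infty$, and also when $p\to\infty$ with any fixed $m\geq1$.
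\end{corollary}
\begin{IEEEproof}
The relay map is chosen in Section~\ref{sec:random}.
\end{IEEEproof}

\subsection{Proof of Theorem 1: One map at both relays}\label{sec:scheme}

Take $T$ and $B$ from Lemma~\ref{lem}. The message of source~1 is any $a\in\FF_{p^m}$, and that of source~2 is any $b\in B$.

\subsubsection{Source encoding}
The sources send $X_1=a$ and $X_2=(q_{21}/q_{22})\,b$, so that
\begin{equation*}
Y_1=q_{11}(a+\gamma b),\qquad Y_2=q_{21}(a+b).
\end{equation*}

\subsubsection{Relaying}
The relays send
\begin{equation*}
X_3=\frac{T(Y_1/q_{11})}{q_{43}},\qquad X_4=-\frac{T(Y_2/q_{21})}{q_{44}}.
\end{equation*}

\subsubsection{Destination decoding}
By (\ref{eq:model}) and (\ref{eq:T}),
\begin{align*}
(q_{43}/q_{33})\,Y_3&=T(a+\gamma b)-\gamma'T(a+b)=(1-\gamma')\,T(a),\\
Y_4&=T(a+\gamma b)-T(a+b)=(\gamma'-1)\,T(b).
\end{align*}
Since $\gamma'\neq1$ and $T$ is one-to-one, $Y_3$ determines $a$ and $Y_4$ determines $b$. One use of each hop thus delivers $\log p^m+\log p^{m-1}=(2m-1)\log p$ bits without error. \hfill\IEEEQED

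\begin{remark}\label{rem}
In the notation of \cite{HC}, the map $T$ has matrix $\mathbf{V}_3\mathbf{V}_1^{-1}$, and the relay signals above agree with the ones there up to a common non-zero factor. The three steps, however, use only that $\gamma'\neq1$, that $T$ is one-to-one, and that (\ref{eq:T}) holds for every pair of messages. Whenever this is so for message sets $A$ and $B$, they give the sum-rate $\log|A|+\log|B|$. The map may be nonlinear, and it may be defined only on a subset of the field. \hfill$\lozenge$
\end{remark}

\subsection{Proof of Corollary 1: Random coefficients}\label{sec:random}

For large $m$ we apply Theorem~\ref{thm}, as is done in \cite{HC}. For small $m$ we use polynomials with small integer coefficients. This imitates real interference alignment \cite{Motahari,Gou}, with a count of roots in place of Diophantine approximation. Nonlinear schemes over large prime fields were used earlier to approach the cut-set bound for code repair \cite{Con}.

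Assume $L\geq16$ and let $n=\lceil\sqrt L\,\rceil$, so that $n\geq4$ and $L/n>\sqrt L-1\geq3$. Each of $\gamma,\gamma'$ is uniform on the $2^L-1$ elements of $\FF_{p^m}^{\star}$.

\textbf{Case $m\geq n$:} An element of degree less than $m$ lies in a subfield $\FF_{p^d}$ with $d\leq m/2$. There are at most $\sum_{1\leq d\leq m/2}p^d\leq2^{L/2+1}$ such elements. With probability tending to $1$, therefore, $\gamma$ and $\gamma'$ have degree $m$, and in particular differ from $1$. Theorem~\ref{thm} then gives the sum-rate $2L-L/m\geq2L-\sqrt L$.

\textbf{Case $m<n$:} Let $M=\lfloor2^{L/n-3}\rfloor\geq1$. Then $M\geq2^{L/n-4}$ and $2M<p^{m/n}<p$. Let $\Pc$ be the set of polynomials in $\mathbb{Z}[z]$ of degree less than $n$ with coefficients in $\{0,\ldots,2M-1\}$.

The members of $\Pc$ have fewer than $(4M)^n\leq2^{L-n}$ distinct non-zero differences. Each difference stays non-zero modulo $p$, so it has fewer than $n$ roots in $\FF_{p^m}$. Hence evaluation at $\gamma$ and evaluation at $\gamma'$ are both one-to-one on $\Pc$, except with probability at most
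\begin{equation*}
\frac{2n\,2^{L-n}}{2^L-1}\longrightarrow0.
\end{equation*}
Suppose that both are one-to-one. Then $\gamma,\gamma'\neq1$, because $1,z\in\Pc$. Also, the map
\begin{equation*}
T(h(\gamma))=h(\gamma'),\qquad h\in\Pc,
\end{equation*}
is well defined and one-to-one.

Take as messages $a=f(\gamma)$ and $b=g(\gamma)$, where $f$ and $g$ have coefficients in $\{0,\ldots,M-1\}$, $\deg f<n$, and $\deg g<n-1$. All of $f$, $g$, $f+zg$, and $f+g$ lie in $\Pc$, so (\ref{eq:T}) holds. By Remark~\ref{rem}, we obtain the sum-rate
\begin{align*}
(2n-1)\log M&\geq(2n-1)(L/n-4)\\
&=2L-L/n-8n+4\\
&\geq2L-9\sqrt L-4\;\geq\;2L-10\sqrt L.
\end{align*}
This proves the corollary. \hfill\IEEEQED

\section{Two-Hop MIMO IC over $\FF_p$}

Now let the signals in (\ref{eq:model}) be vectors $\xv_k,\yv_\ell\in\FF_p^m$, and replace each $q_{\ell k}$ by an invertible matrix $\Qm_{\ell k}\in\FF_p^{m\times m}$. The cross-ratios become
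\begin{equation*}
\Qm=\Qm_{11}^{-1}\Qm_{12}\Qm_{22}^{-1}\Qm_{21},\quad
\Qm'=\Qm_{43}\Qm_{33}^{-1}\Qm_{34}\Qm_{44}^{-1}.
\end{equation*}
We use one textbook fact \cite[Section~7.2]{HK}. Over any field, if the minimal polynomial of an $m\times m$ matrix $\mathbf{A}$ has degree $m$, then $\mathbf{A}$ has a {\em cyclic vector}, that is, a vector $\vv$ over that field for which $\vv,\mathbf{A}\vv,\ldots,\mathbf{A}^{m-1}\vv$ is a basis.

\begin{theorem}\label{thm:mimo}
Suppose that all $\Qm_{\ell k}$ and the $2m\times2m$ matrix of each hop are invertible, and that the minimal polynomials of $\Qm$ and $\Qm'$ have degree $m$. Then the sum-rate $(2m-1)\log p$ is achieved by an $\FF_p$-linear code that uses each hop once.
\end{theorem}
\begin{IEEEproof}
Choose cyclic vectors $\vv$ for $\Qm$ and $\vv'$ for $\Qm'$. Define the invertible matrix $\Tm$ by $\Tm\Qm^i\vv=(\Qm')^i\vv'$ for $0\leq i<m$. As in Lemma~\ref{lem}, we have $\Tm\Qm\bv=\Qm'\Tm\bv$ for all $\bv$ in the span $B$ of the $\Qm^i\vv$ with $0\leq i<m-1$.

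For messages $\av\in\FF_p^m$ and $\bv\in B$, the nodes send
\begin{align*}
\xv_1&=\av, & \xv_3&=\Qm_{43}^{-1}\Tm\Qm_{11}^{-1}\yv_1,\\
\xv_2&=\Qm_{22}^{-1}\Qm_{21}\bv, & \xv_4&=-\Qm_{44}^{-1}\Tm\Qm_{21}^{-1}\yv_2.
\end{align*}
Then $\yv_1=\Qm_{11}(\av+\Qm\bv)$ and $\yv_2=\Qm_{21}(\av+\bv)$, so
\begin{align*}
\Qm_{43}\Qm_{33}^{-1}\yv_3&=\Tm(\av+\Qm\bv)-\Qm'\Tm(\av+\bv)\\
&=(\Id-\Qm')\Tm\av,\\
\yv_4&=\Tm(\av+\Qm\bv)-\Tm(\av+\bv)\\
&=(\Qm'-\Id)\Tm\bv.
\end{align*}
By block elimination, the second-hop matrix has determinant $\det(\Qm_{33})\det(\Id-\Qm')\det(\Qm_{44})$. Hence $\Id-\Qm'$ is invertible, and both destinations recover their messages.
\end{IEEEproof}

\begin{remark}
In \cite[Section~IV]{HC} the cross-ratio matrix is assumed to have $m$ distinct eigenvalues, and the code runs over several time slots when they lie outside $\FF_p$. For the second hop, that scheme uses the cross-ratio of the inverse block matrix $[\Sm_{ij}]$, which equals $(\Qm_{43}\Sm_{11})^{-1}\Qm'(\Qm_{43}\Sm_{11})$ and so is similar to $\Qm'$. A matrix with $m$ distinct eigenvalues has a minimal polynomial of degree $m$. Theorem~\ref{thm:mimo} therefore covers these channels in a single time slot. \hfill$\lozenge$
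\end{remark}

\end{document}
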